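# The price of model averaging in quantile feature screening with independent covariates and responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model average feature screening looks for covariates whose marginal quantile utility is large at one or more quantile levels. We determine what this can gain and what it costs, for independent, identically distributed covariates and a continuous response. As $\rho\to0$, the largest possible number of covariates with utility at least $\rho$ at some level is asymptotically four times the largest possible number at the median. Suppose further that the covariates take finitely many values, that responses are missing at random with an unknown propensity which is only bounded below, and that $p\ge n^2$ and $\log p=n^{\xi+o(1)}$ with $0\le\xi<1$. We find the exact minimax signal thresholds for sure screening, exact selection and estimation of the utilities. They have order $1/\log n$, and each is multiplied by four when the median is replaced by all levels. We also show that sparsity alone cannot replace the logistic propensity model of Wang, Gao and Lai.

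**Key words:** Ultrahigh dimensional data, feature screening, model average, missing at random, minimax lower bound

## 1. Introduction

When the number $p$ of covariates is far larger than the sample size $n$, an analysis often begins by discarding covariates that show little marginal association with the response. The theory of this step assumes that every active covariate has marginal utility at least $\rho$. This raises two questions: how many such covariates can there be, and how small may $\rho$ be?

For complete data, [1] introduced sure independence screening, and [2] and [3] developed versions based on quantiles. [4] combined several local screening sets by model averaging. Wang, Gao and Lai [5] joined this idea with inverse probability weighting to handle responses missing at random (MAR). Their method, MMACQ, lets the number $m$ of quantile levels grow with $n$. Its theory allows $\rho\asymp n^{-\alpha}$ with $\alpha<1/4$ and relies on a root-$n$ consistent logistic fit of the propensity.

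For independent covariates, Bessel's inequality allows $O(1/\rho)$ covariates per level, and hence $O(m/\rho)$ in total. At one level, the sharp constant for fair binary covariates follows from the "$2/\pi$ theorem" of [6]; see [7] for the unbalanced case. Several levels lead to a Gaussian partition problem which resembles, but differs from, the one in [8]. Without marginal signals, [9] showed that nonparametric variable selection can handle only $O(\log n)$ active covariates. [10] found the sample complexity for noiseless Boolean functions by counting pairs of observations that agree on a candidate set.

For missing data, [11] showed that an unrestricted propensity can prevent uniformly consistent estimation of a mean, and [12] obtained lower bounds by perturbing the propensity and the regression with common random signs. [13] showed that, up to logarithms, a mean can be estimated consistently when a discrete covariate has fewer than $n$ cells, and not otherwise. In the related problem of testing conditional independence given a specified discrete variable, [14] used statistics of degree four and priors built from a fourth finite difference. We borrow these devices. The results just described do not give the marginal signal needed for screening, or its dependence on the quantile levels.

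This paper proves two results for independent, identically distributed covariates. The first gives the sharp asymptotic model size for any fixed grid and for all levels together. The latter is governed by the expected maximum of Brownian motion, so it does not grow with $m$. The second gives matching upper and lower signal bounds, with exact constants, for three tasks under an unrestricted propensity and finitely valued covariates. Exact selection needs a statistic that compares two candidate sets without conditioning on their union, and we construct one from paths of four observations.

Section 2 states the results, Section 3 evaluates the constants, and Section 4 concludes. All proofs are in Section 5.

## 2. Limits of Model Average Feature Screening

### 2.1. Screening index

We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $X=(X_1,\dots,X_p)$ and $\delta=1$ if $Y$ is observed. Let $F$ and $Q_\tau$ be the distribution function and the $\tau$ quantile of $Y$. Let $q(x)=P(\delta=1\mid X=x)$ be the propensity. The active set $\mathcal A$ consists of the $k$ for which the conditional law of $Y$ given $X$ depends on $X_k$. The local set $\mathcal A_\tau$ is defined in the same way from the conditional $\tau$ quantile.

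The utility of [3], written $\|d_{k,\tau}\|$ in [5], is
$$u_{k,\tau}=E\{d_{k,\tau}(X_k)^2\},\qquad d_{k,\tau}(t)=E\big[\{\tau-I(Y<Q_\tau)\}I(X_k<t)\big].$$
For a grid $\tau_1<\dots<\tau_m$, MMACQ estimates each $\mathcal A_{\tau_s}$ by thresholding estimated utilities. It then estimates the vote $R_k=\sum_s\omega_sI(k\in\mathcal A_{\tau_s})$, whose weights sum to one. Thus a covariate can receive a vote only if its estimated utility is large at some level.

Throughout, $T$ is either a fixed nonempty finite subset of $(0,1)$ or the whole interval $(0,1)$. Define
$$\kappa(T)=\sup\sum_{s=1}^m\big[E\{G_sI(U<\tau_s)\}\big]^2. \tag{1}$$
The supremum is over $m$, over $\tau_1<\dots<\tau_m$ in $T$, and over all joint laws of $G\sim N(0,I_m)$ and $U\sim\mathrm{Unif}(0,1)$.

Two further constants depend on the common law $\mu$ of the covariates. Let $\lambda$ be the largest eigenvalue on $L^2(\mu)$ of the kernel $\mathrm{cov}\{I(X_1<s),I(X_1<t)\}$. It equals $1/\pi^2$ for continuous covariates and $1/8$ for fair binary ones. Let $H$ be the Shannon entropy of $\mu$, in natural units, if $\mu$ has finite support. Put $H=\infty$ if $\mu$ is continuous.

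### 2.2. Sure screening properties

We use the following conditions.

- A1. The covariates are independent with a fixed nondegenerate common law $\mu$, and $F$ is continuous.
- A2. For each $k\in\mathcal A$ there is a $\tau\in T$ with $u_{k,\tau}\ge\rho$.
- A3. $P(\delta=1\mid X,Y)=q(X)\ge\ell$ for a fixed $\ell\in(0,1)$.

**Remark:** Condition (C1) of [5], read at each grid level, requires $R_k\ge\rho$ on $\mathcal A$ and $u_{k,\tau_s}\ge\rho$ on $\mathcal A_{\tau_s}$. Their (C2) requires a smooth positive density near the quantiles, and their (C3) is the lower bound in A3. Condition (C1) implies A2. We use the weaker condition because (C1) forces every local set to be empty on a sufficiently fine grid (Lemma 5.4).

Let $N(T,\rho)$ be the supremum, over all $p$ and all laws satisfying A1, of the number of $k$ such that $u_{k,\tau}\ge\rho$ for some $\tau\in T$.

**Theorem 2.1.** *(Sharp model size) As $\rho\to0$,*
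$$\rho\,N(T,\rho)\to\lambda\,\kappa(T).$$
*Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathbb B$ be standard Brownian motion. Then $\kappa(\{\tau\})=\varphi\{\Phi^{-1}(\tau)\}^2$ and*
$$\sup_{|T|\le m}\kappa(T)=\max_{0\le t_1\le\dots\le t_m\le1}\big[E\max\{0,\mathbb B(t_1),\dots,\mathbb B(t_m)\}\big]^2. \tag{2}$$
*In particular,*
$$\kappa\big((0,1)\big)=\frac2\pi=4\,\kappa(\{1/2\}),$$
*and $\kappa(T)\to2/\pi$ along grids that become dense in $(0,1)$.*

If the propensity can be estimated well, one signal condition suffices for every $T$. Suppose that A1–A3 hold, that $\log(pn)=o(n\rho)$, and that the average error of the inverse probability weights is $o_P(\rho^{1/2})$. By Lemma 5.2, the union over $T$ of the estimated local sets with cutoff $\rho/4$ then equals $\mathcal A$ with probability tending to one.

The situation changes when only A3 is known. We consider three tasks and attach an exponent $\gamma$ to each. Here $\xi$ is the growth exponent of $\log p$.

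| Task | Requirement | $\gamma$ |
|---|---|---|
| Sure screening | $\mathcal A\subseteq\hat{\mathcal A}$ and $\lvert\hat{\mathcal A}\rvert\le n/\log n$ | $2-\xi$ |
| Exact selection | $\hat{\mathcal A}=\mathcal A$ | $\min(4/3,\,2-\xi)$ |
| Utility estimation | $\max_k\sup_{\tau\in T}\lvert\hat u_{k,\tau}-u_{k,\tau}\rvert\le\rho$ | $1$ |

**Theorem 2.2.** *(Exact signal thresholds) Let $\mu$ have finite support or be continuous. Suppose that $p\ge n^2$ and $\log\log p/\log n\to\xi\in[0,1)$. Let $\rho=c/\log n$ with $c>0$ fixed. For each task, put*
$$c^*=\frac{\lambda\,\kappa(T)\,H}{\gamma}.$$

*(i) If $c>c^*$, there is a procedure, depending on $\mu,\ell,c,\xi$ and $T$, whose failure probability tends to zero uniformly over the laws satisfying A1–A3. For sure screening, a list of size $O(\log^2n)$ suffices.*

*(ii) If $c<c^*$, every procedure has worst-case failure probability at least $1/2-o(1)$ over these laws. For sure screening, the worst-case failure probability tends to one, even if lists of size $\sqrt p$ are allowed.*

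The threshold does not involve $\ell$. It is the same when each response is missing with probability at most one percent. The lower bounds hold even if $Y$ is known to be uniform on $(0,1)$, so estimating $Q_\tau$ is not the source of the difficulty. For continuous covariates, part (ii) applies to every $c$.

For finite $H$, the boundary can be written as $\log n=\lambda\kappa(T)H/(\gamma\rho)$. At fixed $\xi$, a guarantee covering signals at all levels therefore needs the fourth power of the boundary sample size for signals at the median.

The sharp constants refer to A2. The impossibility of a polynomially small signal also holds under the original conditions of [5].

**Corollary 2.3.** *(Sparsity of the propensity is not enough) Let $\mu$ and $p$ be as in Theorem 2.2. Fix a finite grid, $\ell\in(0,1)$ and $c',\alpha>0$. Consider the MAR laws that satisfy A1 and (C1)–(C3) with $\rho=c'n^{-\alpha}$, and whose response and propensity depend on $O(\log n)$ covariates. Over these laws, every procedure returning at most $\sqrt p$ covariates misses an active one with worst-case probability tending to one. This remains true if only active covariates with utility above a suitable positive constant are counted.*

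This does not contradict [5], where the propensity is logistic. It shows that sparsity cannot replace that model, for MMACQ or for any other method.

## 3. Numerical examples

The values below are evaluations of the formulas, not simulations.

**Example 3.1 (Number of levels).** Kac's formula [15] states that $E\max_{0\le j\le m}S_j=\sum_{j=1}^mE(S_j^+)/j$ for a random walk with integrable steps and $S_0=0$. Take $t_j=j/m$ in (2). The best grid of $m$ levels then has $\kappa(T)/\kappa(\{1/2\})$ at least $m^{-1}(\sum_{j\le m}j^{-1/2})^2$.

| $m$ | 1 | 2 | 3 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|---|
| Lower bound (rounded) | 1 | 1.46 | 1.74 | 2.52 | 3.46 | 4 |

No grid exceeds 4. In the extremal construction, the response approximately records where a random walk built from the covariates reaches its maximum.

**Example 3.2 (Binary covariates).** For fair binary covariates and $\xi=0$, the critical values of $\rho\log_2n$ are as follows.

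| Levels | Sure screening | Exact selection | Utility estimation |
|---|---|---|---|
| Median | $1/(32\pi)$ | $3/(64\pi)$ | $1/(16\pi)$ |
| All levels | $1/(8\pi)$ | $3/(16\pi)$ | $1/(4\pi)$ |

## 4. Conclusion

For independent, identically distributed covariates, using all quantile levels multiplies the largest possible screened model by four, asymptotically. With finitely valued covariates and an unrestricted propensity, the same factor multiplies the minimax signal for screening, selection and estimation. The procedures attaining these limits search over subsets of size $O(\log n)$, and we make no claim that they are computationally efficient. Sharp constants for dependent covariates, and under the stronger condition (C1) on a grid of several levels, are not determined here.

## 5. Supplementary material: Technical Proofs

Condition A1 is assumed throughout. The letters $C$ and $c_1$ denote positive constants that may change from line to line.

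**Lemma 5.1.** *We have $0<\lambda\le1/4$. There is a set $\mathcal V$ of functions satisfying $|v|\le1$, $Ev(X_1)=0$ and $Ev(X_1)^2\le\lambda$ such that*
$$u_{k,\tau}^{1/2}=\max_{v\in\mathcal V}E\{v(X_k)I(Y<Q_\tau)\}.$$
*Some $v_*\in\mathcal V$ has variance $\lambda$. Also, $\sup_t|d_{k,\tau}(t)-d_{k,\tau'}(t)|\le|\tau-\tau'|$, where $d_{k,0}=0$.*

*Proof.* Define $(\Gamma f)(t)=\mathrm{cov}\{f(X_1),I(X_1<t)\}$ on $L^2(\mu)$. Its kernel $I(x<t)-P(X_1<t)$ is bounded by one and centred in $x$. Thus $\Gamma$ is compact. The operator $\Gamma\Gamma^*$ has the covariance kernel defining $\lambda$, so $\|\Gamma\|^2=\lambda$. Its trace lies in $(0,1/4]$ because $\mu$ is nondegenerate.

For $f(x)=P(Y<Q_\tau\mid X_k=x)$ we have $d_{k,\tau}=-\Gamma f$. Take $\mathcal V=\{\Gamma^*g:\|g\|\le1\}$. Duality gives the formula, and compactness gives $v_*$. Finally, for $\tau'<\tau$, the quantity $d_{k,\tau}(t)-d_{k,\tau'}(t)$ is a difference of two numbers in $[0,\tau-\tau']$. □

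The next lemma is a standard estimate. Given fitted propensities $\hat q_i>0$, define
$$\hat P_k(y,t)=\frac1n\sum_i\frac{\delta_i}{\hat q_i}I(Y_i<y,\,X_{ik}<t),\qquad \hat Q_\tau=\inf\{y:\hat P_k(y,\infty)\ge\tau\},$$
$$\hat d_{k,\tau}(t)=\tau\hat P_k(\infty,t)-\hat P_k(\hat Q_\tau,t),\qquad \hat u_{k,\tau}=\frac1n\sum_i\hat d_{k,\tau}(X_{ik})^2.$$

**Lemma 5.2.** *Assume A3, and let $e_n=n^{-1}\sum_i\delta_i|1/\hat q_i-1/q_i|$, where $q_i$ is the true propensity of observation $i$. With probability tending to one, uniformly in the law,*
$$\max_k\sup_{0<\tau<1}\big|\hat u_{k,\tau}^{1/2}-u_{k,\tau}^{1/2}\big|\le C\big\{e_n+\sqrt{\log(pn)/n}\big\}.$$

*Proof.* With the true weights, $\hat P_k$ is unbiased for $P(Y<y,X_k<t)$, and its summands are bounded by $1/\ell$. Quadrants form a VC class, so the expected uniform error is at most $Cn^{-1/2}$. The bounded differences inequality and a union bound over $k$ show that the uniform error with fitted weights is at most $\bar e_n=e_n+C\sqrt{\log(pn)/n}$, with probability tending to one. Continuity of $F$ then gives $|F(\hat Q_\tau)-\tau|\le\bar e_n$. Hence $|\hat d_{k,\tau}(t)-d_{k,\tau}(t)|\le3\bar e_n$ for all $k,\tau,t$.

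Apply Bernstein's inequality to $d_{k,\tau}(X_{ik})^2\in[0,1]$. It shows that the empirical and population $L^2$ norms of $d_{k,\tau}$ differ by at most $C\sqrt{x/n}$, except with probability $2e^{-x}$. Take $x=2\log(pn)$ and a union bound over $k$ and $\tau\in\{j/n:0\le j<n\}$. The last assertion of Lemma 5.1 extends the bound to all $\tau$. □

**Lemma 5.3.** *Let $0<r<\lambda\kappa(T)$. There is an $\eta\in(0,1)$ with the following property. For all small $\rho$ there are an integer $a\in[r/\rho,C/\rho]$ and a conditional density $w(y\mid Z)$ on $(0,1)$, where $Z=(X_1,\dots,X_a)$, such that $Ew(y\mid Z)=1$. If $Y$ has conditional density $(1-\eta)w+\eta$, then each $k\le a$ has $u_{k,\tau}\ge\rho$ for some $\tau\in T$.*

*Proof.* Choose levels and a coupling in (1) such that $\lambda\sum_s\beta_s^2>r$, where $\beta_s=E\{G_sI(U<\tau_s)\}$. After deleting zero terms and changing signs, all $\beta_s$ are positive. Choose $\eta$ with $(1-\eta)^4\lambda\sum_s\beta_s^2>r$. Take disjoint blocks $B_s$ of sizes
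$$a_s=\lfloor(1-\eta)^4\lambda\beta_s^2/\rho\rfloor,$$
and put $a=\sum_sa_s$ and $V_s=(\lambda a_s)^{-1/2}\sum_{k\in B_s}v_*(X_k)$.

The vector $V=V(Z)$ converges in law to $G$ and has bounded second moments. It can therefore be coupled with $(G,U)$ so that $E|V_s-G_s|\to0$ for each $s$. Put $\tau_0=0$, $\tau_{m+1}=1$ and $J=\#\{s\in\{1,\dots,m\}:\tau_s\le U\}$. Define
$$w(y\mid z)=\frac{P\{J=j\mid V=V(z)\}}{\tau_{j+1}-\tau_j},\qquad \tau_j\le y<\tau_{j+1}.$$
Then $Ew(y\mid Z)=1$, so $Y$ is uniform. For small $\rho$,
$$E\{V_sI(Y<\tau_s)\}=(1-\eta)E\{V_sI(U<\tau_s)\}\ge(1-\eta)^2\beta_s.$$
The density $w$ is symmetric within each block. Hence, for $k\in B_s$,
$$u_{k,\tau_s}^{1/2}\ge E\{v_*(X_k)I(Y<\tau_s)\}\ge(\lambda/a_s)^{1/2}(1-\eta)^2\beta_s\ge\rho^{1/2}.\qquad\square$$

**Lemma 5.4.** *Let $0=\tau_0<\tau_1<\dots<\tau_m<1$ have successive gaps smaller than $\rho^{1/2}$. If $u_{k,\tau_s}\ge\rho$ for all $s\ge1$ and $k\in\mathcal A_{\tau_s}$, then every $\mathcal A_{\tau_s}$ is empty.*

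*Proof.* Suppose that $d_{k,\tau_{s-1}}=0$ for all $k$, as holds for $s=1$. Lemma 5.1 gives $u_{k,\tau_s}<\rho$ for all $k$, so $\mathcal A_{\tau_s}$ is empty. The conditional $\tau_s$ quantile is then a constant $y_0$. Since $P(Y=y_0)=0$, we have $P(Y<y_0\mid X)=\tau_s$ almost surely. Thus $d_{k,\tau_s}=0$ for all $k$, and induction applies. □

### Proof of Theorem 2.1

*The constants.* Among events of probability $\tau$, an upper tail of $G_1$ maximizes the integral of $G_1$. This gives $\kappa(\{\tau\})$.

For a general grid, write the square root of the sum in (1) as the maximum, over unit vectors $\sigma$, of
$$E\sum_s\sigma_sG_sI(U<\tau_s)=E\sum_{s>J}\sigma_sG_s,\qquad J=\#\{s\in\{1,\dots,m\}:\tau_s\le U\}.$$
The sums $\sum_{s>j}\sigma_sG_s$, $0\le j\le m$, have the joint law of $\mathbb B$ at the times $\sum_{s>j}\sigma_s^2$. This proves "$\le$" in (2).

Conversely, delete zero and repeated times from the right side of (2). Represent the remaining times by positive $\sigma_s$ with $\sum_s\sigma_s^2\le1$. Let $J$ be the almost surely unique maximizer of $\sum_{s>j}\sigma_sG_s$. Each of its values has positive probability. Put $\tau_s=P(J<s)$ and draw $U$ uniformly on $(\tau_J,\tau_{J+1})$. Then $U$ is uniform on $(0,1)$, and $U<\tau_s$ exactly when $s>J$. This proves "$\ge$".

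Letting $m\to\infty$ gives $\kappa((0,1))=(E\max_{[0,1]}\mathbb B)^2=2/\pi$. Moving a level by $h$ changes the corresponding expectation in (1) by at most $|h|^{1/2}$. This proves the assertion about dense grids.

*The model size.* Lemma 5.3 gives $\liminf\rho N(T,\rho)\ge\lambda\kappa(T)$. For the reverse inequality, fix $r>0$. Suppose that, along a sequence $\rho\to0$, there are models in which $a=\lceil r/\rho\rceil$ covariates satisfy $u_{k,\tau(k)}\ge\rho$ with $\tau(k)\in T$. We must show that $r\le\lambda\kappa(T)$.

Choose maximizers $v_k$ in Lemma 5.1, and put $U=F(Y)$ and $\zeta_k=(\lambda a)^{-1/2}v_k(X_k)$. Then
$$(r/\lambda)^{1/2}\le E\sum_{k=1}^a\zeta_kI\{U<\tau(k)\}. \tag{3}$$
The $\zeta_k$ are independent and centred, their total variance is at most one, and $|\zeta_k|\le(\lambda a)^{-1/2}\to0$.

If $T$ is finite, let $V_s=\sum_{k:\tau(k)=\tau_s}\zeta_k$. By tightness and the Lindeberg theorem, a subsequence of $(V,U)$ converges in law to $((\sigma_sG_s)_s,U)$, with $(G,U)$ as in (1) and $\sum_s\sigma_s^2\le1$. The $V_s$ are bounded in $L^2$ and $U$ has no atoms. Hence the right side of (3) converges to $\sum_s\sigma_sE\{G_sI(U<\tau_s)\}\le\kappa(T)^{1/2}$.

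If $T=(0,1)$, order the covariates by decreasing $\tau(k)$. The sum in (3) is then an initial partial sum, so it is at most $\max_{0\le j\le a}\sum_{k\le j}\zeta_k$. Append independent, centred, uniformly small summands to make the total variance one. This can only increase the maximum.

The invariance principle [16] states that the partial sum process of such a Lindeberg array, indexed by accumulated variance, converges in law to $\mathbb B$. Doob's inequality bounds the maxima in $L^2$, so their expectations tend to $(2/\pi)^{1/2}$. In both cases $r\le\lambda\kappa(T)$. □

### Proof of Theorem 2.2(ii)

Let $\gamma_0\in\{2-\xi,\,4/3,\,1\}$ and suppose that $c<\lambda\kappa(T)H/\gamma_0$. We show that screening, selection and estimation, respectively, fail. This suffices: since $|\mathcal A|=O(\log n)$ by Theorem 2.1, failure of screening also implies failure of selection.

*Cells.* Choose $0<r<\lambda\kappa(T)$ and $g$ with $\gamma_0<g<rH/c$, and put $K=n^g$. Take $a,Z,w,\eta$ from Lemma 5.3.

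If $\mu$ has finite support, the cells are the values of $Z$. Call a cell *light* if its probability is at most $1/K$. Since $aH\ge(rH/c)\log n$, the law of large numbers for $\sum_{k\le a}-\log\mu(\{X_k\})$ shows that the light cells have total probability tending to one. If $\mu$ is continuous, use $X_1$ to form $\lceil K\rceil$ equiprobable cells, all of which are light.

*A family of laws.* Fix $t_0$ with $0<P(X_1<t_0)<1$, and let $\chi(x)=I(x<t_0)-P(X_1<t_0)$. The function $\Gamma\chi$ is positive wherever $0<P(X_1<t)<1$, so $c_0=\|\Gamma\chi\|^2>0$. For distinct $k,k'>a+2$, put
$$\psi=\chi(X_{a+1})-\chi(X_{a+2}),\qquad\psi'=\chi(X_k)-\chi(X_{k'}),\qquad D=I(\psi=\psi').$$
Both $\psi$ and $\psi'$ take values in $\{-1,0,1\}$. Write $\nu=P(\psi=1)=P(\psi=-1)$.

Fix an integer $L\ge2$. For $\theta\in[-1,L+3]$, define
$$f_1(\theta)=\frac1{2(1+\epsilon\theta)},\qquad f_0(\theta)=\frac12\Big(1-\frac{\epsilon\theta}{1+2\epsilon}\Big),$$
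$$\Delta(\theta)=f_1(\theta)-f_0(\theta)=\frac{\epsilon^2\theta(\theta-2)}{2(1+2\epsilon)(1+\epsilon\theta)}.$$
Put $q_0=(1+\ell)/2$. Fix $\epsilon>0$ so small that $f_0,f_1\in[1/4,1]$ and $q_0(1+\epsilon\theta)\in[\ell,1]$ on this interval.

Given a function $\theta=\theta(Z)$ that is constant on cells, let the propensity be $q(X)=q_0(1+\epsilon\theta D)$. Let $Y$, independently of $\delta$ given $X$, have conditional density
$$(1-\eta)w(y\mid Z)+\eta\{1+f_D(\theta)\,\psi\,(1-2y)\},\qquad0<y<1. \tag{4}$$

We have $f_D\psi=f_0\psi+\Delta\psi D$, together with $E(\psi D\mid\psi')=\nu\psi'$ and $E(\psi D\mid\psi)=\nu\psi$. Thus $E(f_D\psi\mid Z)=0$, and $(Z,Y)$ has exactly the law in Lemma 5.3. In particular, $Y$ is uniform and $X_1,\dots,X_a$ satisfy the signal condition.

Put $\bar f=E\{(1-\nu)f_0(\theta)+\nu f_1(\theta)\}\ge1/4$ and $\bar\Delta=E\Delta(\theta)$, the averages being over $Z$. The same identities give
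$$u_{j,\tau}=c_0\eta^2\tau^2(1-\tau)^2\times\begin{cases}\bar f^{\,2},&j=a+1,\,a+2,\\ \nu^2\bar\Delta^2,&j=k,\,k'.\end{cases} \tag{5}$$
All remaining covariates are inactive. Hence A1–A3 hold for large $n$ in each of two cases:

- $|\bar\Delta|$ is bounded away from zero, and then $k,k'$ are active;
- $\theta$ takes only the values $0$ and $2$, and then $k,k'$ are inactive.

*Two priors.* Put $\theta=0$ on cells that are not light. On light cells, draw independent copies of $\theta_0+N$, where $\theta_0\in\{-1,3\}$ and $N\sim\mathrm{Bin}(L,1/2)$. The *even prior* conditions each $N$ to be even, and the *odd prior* conditions it to be odd. For any function $\phi$,
$$E_{\rm even}\phi(\theta_0+N)-E_{\rm odd}\phi(\theta_0+N)=2^{1-L}\sum_{j=0}^L(-1)^j\binom Lj\phi(\theta_0+j).$$
This vanishes for polynomials of degree below $L$. It is nonzero for $\phi=\Delta$, whose $L$th derivative has no zero. Under either prior, $\bar\Delta$ has variance at most $1/K$ and converges in probability to the mean of $\Delta(\theta_0+N)$. The two limits are therefore different.

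Both $q$ and $qf_D$ are affine in $\theta$. Hence, given $X$, the likelihood of one observation $(\delta,\delta Y)$ is affine in $\theta$. Given all covariates, the mixture likelihood factors over cells, and a cell with fewer than $L$ observations contributes the same factor under both priors. The total variation distance between the two mixtures is thus at most
$$P(\text{some light cell holds at least }L\text{ observations})\le n^LK^{1-L}. \tag{6}$$

*Estimation ($g>1$).* Take $\theta_0=3$ and $L$ so large that (6) tends to zero. Since $\Delta>0$ on $[3,L+3]$, the two limits of $\bar\Delta$ are positive and different. Both priors satisfy A1–A3 with probability tending to one. By (5), their values of $u_{k,\tau}$ at any fixed $\tau\in T$ are separated by a constant. A successful estimator would distinguish the mixtures, so the worst-case failure probability is at least $1/2-o(1)$.

*Selection ($g>4/3$).* Take $L=4$ and $\theta_0=-1$, so that (6) tends to zero. Under the odd prior $\theta\in\{0,2\}$, and $k,k'$ are inactive. Under the even prior $\bar\Delta$ has a nonzero limit, and $k,k'$ are active. The same testing bound applies.

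*Screening ($g>2-\xi$).* Take $L=2$, $\theta_0=-1$ and the even prior. Then $\theta$ is a fair sign on each light cell, and $\bar\Delta$ has a nonzero limit. Let $(k,k')$ range over $p'=\lfloor(p-a-2)/2\rfloor$ disjoint pairs, and call the resulting mixtures $P_k$. The law $P_0$ obtained from $\theta\equiv0$ does not depend on the pair.

Let $N_2$ count the observations that share a light cell with another observation. Its law is the same under all these models, and $EN_2\le n^2/K=o(\log p)$.

A nonnegative affine function on $[-1,1]$ is at most twice its value at zero. A light cell with one observation contributes the factor one to $dP_k/dP_0$. Therefore $dP_k/dP_0\le2^{N_2}$, and
$$\frac1{p'}\sum_kP_k\big(k\in\hat{\mathcal A},\ |\hat{\mathcal A}|\le\sqrt p\big)\le P\big(2^{N_2}>p^{1/4}\big)+\frac{p^{3/4}}{p'}\to0.$$
The prior satisfies A1–A3, with $k$ active, with probability tending to one. This proves part (ii). □

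### Proof of Theorem 2.2(i)

Here $\mu$ has finite support. Choose $r>\lambda\kappa(T)$ with $rH/c<\gamma$, and put $b=\lfloor r/\rho\rfloor$. By Theorem 2.1, $|\mathcal A|\le b$ for large $n$.

Each step below uses its own $K=n^g$ with $g>rH/c$. For $|S|\le b$, call a value of $X_S$ *regular* if its probability is at least $1/K$. Hoeffding's inequality for $\sum_{k\in S}-\log\mu(\{X_k\})$ gives
$$P(X_S\text{ is not regular})\le n^{-c_1}. \tag{7}$$

Split the sample into three parts of size $\lfloor n/3\rfloor$. Let $\mathcal Y$ be the set of observed responses in the first part. Write $F_y(x)=P(Y<y\mid X=x)$, which depends only on $x_{\mathcal A}$.

Fix $k\in\mathcal A$, and choose $\tau$ from A2 and a maximizer $v$ from Lemma 5.1. Except with probability $(1-\ell n^{-1/2})^{\lfloor n/3\rfloor}$, some $y_k\in\mathcal Y$ satisfies $|F(y_k)-\tau|\le n^{-1/2}$. If $k\notin S$, then $v(X_k)$ is orthogonal to all functions of $X_S$. Hence
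$$\rho^{1/2}-n^{-1/2}\le E\{v(X_k)F_{y_k}(X)\}\le\tfrac12\big[E\,\mathrm{var}\{F_{y_k}(X)\mid X_S\}\big]^{1/2}.$$
With probability tending to one, it follows that
$$E\,\mathrm{var}\{F_{y_k}(X)\mid X_S\}\ge\rho\quad\text{for all }k\in\mathcal A\text{ and all }S\not\ni k. \tag{8}$$
We condition on such a set $\mathcal Y$.

**Step 1: screening.** Choose $\max(1,rH/c)<g<2-\xi$. For $y\in\mathcal Y\cup\{\infty\}$, put
$$W_y=\delta I(Y<y),\qquad\Psi(S,y)=E\{E(W_y\mid X_S)^2\}.$$
We first estimate these numbers uniformly over $|S|\le b$.

Use a $\mathrm{Poisson}(n/6)$ number of observations from the second part. This number exceeds the size of the part with probability tending to zero, so we may analyse an exact Poisson sample. By independent randomization, split each regular value $z$ of $X_S$ into $\lceil nP(X_S=z)\rceil$ equiprobable subcells. For large $n$, subcell $j$ has probability $\omega_j\in[1/K,1/n]$. Its count $N_j$ satisfies $P(N_j\ge2)\ge(n\omega_j)^2/100$. Define
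$$\hat\Psi(S,y)=\sum_j\frac{\omega_jI(N_j\ge2)}{P(N_j\ge2)}\,W_y^{(j,1)}W_y^{(j,2)},$$
where the last two factors come from the first two observations in subcell $j$.

The summands are independent and lie in $[0,100K/n^2]$. Their total mean is at most one, so their total variance is at most $100K/n^2$. By (7), the bias is at most $n^{-c_1}$. Bernstein's inequality gives
$$P\big(|\hat\Psi-E\hat\Psi|>\rho^2\big)\le2\exp(-c_1\rho^4n^{2-g}).$$
There are at most $(p+1)^b(n+1)=\exp(n^{\xi+o(1)})$ choices of $(S,y)$, and $2-g>\xi$. Thus all the errors are $o(\rho)$ with probability tending to one.

For $k\in S$, let $\Lambda_k(S,y)=\Psi(S,y)-\Psi(S\setminus\{k\},y)$. Let $\mathcal L$ consist of the $k$ for which the estimate of $\Lambda_k(S,y)$ is at least $\ell^2\rho/8$ for some $y$ and some $S\ni k$ with $|S|\le b$.

Write $f=\sum_Bf_B$ for the orthogonal Hoeffding decomposition of a function of $X$. Let $X'$ be $X$ with coordinate $k$ resampled. With $f=E(W_y\mid X_S)$,
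$$\Lambda_k(S,y)=\sum_{B:\,k\in B\subseteq S}\|(qF_y)_B\|_2^2=\tfrac12E\{f(X)-f(X')\}^2. \tag{9}$$

Suppose that $k\in\mathcal A$, and put $\bar q=E(\delta\mid X_{\mathcal A})\ge\ell$. Then $E(W_y\mid X_{\mathcal A})=\bar qF_y$. Using primes for evaluation at $X'$, we have
$$\ell|F_y-F_y'|\le|\bar qF_y-\bar q'F_y'|+|\bar q-\bar q'|.$$
By (8), (9) and the triangle inequality,
$$\ell\rho^{1/2}\le\Lambda_k(\mathcal A,y_k)^{1/2}+\Lambda_k(\mathcal A,\infty)^{1/2}.$$
One of the two values of $\Lambda_k$ is at least $\ell^2\rho/4$, so $k\in\mathcal L$.

Suppose instead that $k\in\mathcal L\setminus\mathcal A$. For some $S$ and $y$,
$$\frac{\ell^2\rho}{16}\le\Lambda_k(S,y)\le\Lambda_k(S\cup\mathcal A,y)\le\Lambda_k(S\cup\mathcal A,\infty)\le\sum_{B\ni k,\ |B|\le2b}\|q_B\|_2^2.$$
The third inequality holds because $E(W_y\mid X_{S\cup\mathcal A})=F_y\,E(\delta\mid X_{S\cup\mathcal A})$, where $F_y\in[0,1]$ does not involve $X_k$. The last expression sums over $k$ to at most $2b$. Hence
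$$\mathcal A\subseteq\mathcal L,\qquad|\mathcal L|\le b+\frac{32b}{\ell^2\rho}=O(\log^2n).$$

**Step 2: selection.** Now $\gamma\le4/3$. Choose $rH/c<g<4/3$, and condition on the success of Step 1. For $S\subseteq\mathcal L$ with $|S|\le b$, define
$$M_S(x,x')=\frac{I(x_S=x'_S\text{ and this value is regular})}{P(X_S=x_S)}.$$
This kernel is symmetric, is bounded by $K$, and integrates to at most one in either argument.

Take four independent observations, indexed by superscripts, two such sets $S,S'$, and $y\in\mathcal Y$. Put
$$A_{ij}=M_S(X^i,X^j)\,\delta^i\delta^j\{I(Y^i<y)-I(Y^j<y)\},$$
$$\Theta(S,S',y)=E\{A_{12}\,M_{S'}(X^1,X^3)\,A_{34}\}.$$
The observations are matched along the path $2,1,3,4$, alternately on $S$ and $S'$. No match on $S\cup S'$ is required.

Let $A(x)=E(A_{12}\mid X^1=x)$. Then $|A|\le1$, and
$$A(x)=E\big[M_S(x,X)\,q(x)q(X)\{F_y(x)-F_y(X)\}\big],$$
$$\Theta(S,S',y)=E\big[I(X_{S'}\text{ is regular})\,E\{A(X)\mid X_{S'}\}^2\big].$$
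If $S\supseteq\mathcal A$, then $A=0$, so $\Theta=0$ for all $S'$ and $y$.

If some $k\in\mathcal A$ is not in $S$, take $y=y_k$ and $S'=\mathcal A$. Symmetry, (7) and (8) give
$$E\{A(X)F_y(X)\}=\tfrac12E\big[M_S(X^1,X^2)\,q(X^1)q(X^2)\{F_y(X^1)-F_y(X^2)\}^2\big]\ge\ell^2(\rho-n^{-c_1}).$$
Since $F_y\in[0,1]$ is a function of $X_{\mathcal A}$, the left side is at most $\|E(A\mid X_{\mathcal A})\|_2$. Using (7) again, we obtain $\Theta(S,\mathcal A,y_k)\ge\ell^4\rho^2/2$ for large $n$.

It remains to estimate $\Theta$. Its kernel is bounded in absolute value by
$$\bar M=M_S(X^2,X^1)\,M_{S'}(X^1,X^3)\,M_S(X^3,X^4),$$
and $E\bar M\le1$. Fix $j\ge1$ vertices of the path and integrate out the others. Each of the $j-1$ segments between consecutive fixed vertices contributes at most $K$: bound one factor by $K$ and integrate the rest successively. Each end segment contributes at most one. This conditional mean is therefore at most $K^{j-1}$, and so is its second moment.

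Average the kernel over all ordered quadruples of distinct observations in a group of size $N$. By the Cauchy–Schwarz inequality, two terms sharing $j\ge1$ observations have covariance at most $K^{j-1}$. Such pairs form a fraction $O(N^{-j})$ of all pairs. The variance of the average is thus at most $C\sum_{j=1}^4K^{j-1}N^{-j}$.

Divide the third part of the sample into $\lceil\log^3n\rceil$ groups of size $N\asymp n/\log^3n$. Since $g<4/3$, each group average has variance at most $n^{-c_1}$. By the Chebyshev and Hoeffding inequalities, their median $\hat\Theta$ is within $\ell^4\rho^2/8$ of $\Theta$, except with probability $\exp(-c_1\log^3n)$. There are only $\exp\{O(\log^2n)\}$ triples $(S,S',y)$, so this accuracy holds simultaneously with probability tending to one.

Accept $S$ if $\hat\Theta(S,S',y)<\ell^4\rho^2/4$ for all $S'$ and $y$. The accepted sets are exactly the candidate sets containing $\mathcal A$. Their intersection is $\mathcal A$.

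**Step 3: estimation.** Now $\gamma=1$. Choose $rH/c<g<1$. Steps 1 and 2 recover $\mathcal A$ with probability tending to one, so it suffices to analyse an estimator that is given $\mathcal A$.

Inactive covariates are independent of $Y$, and we estimate their utilities by zero. The response is MAR given $X_{\mathcal A}$, with propensity $\bar q$. Estimate $\bar q$ by the response rate within each value of $X_{\mathcal A}$, truncated below at $\ell$. Given that a value occurs $N_z\ge1$ times, the mean absolute error there is at most $N_z^{-1/2}$. There are at most $K$ regular values, so (7) and the Cauchy–Schwarz inequality give
$$Ee_n\le\ell^{-2}\big(\sqrt{K/n}+n^{-c_1}\big).$$
Apply Markov's inequality and Lemma 5.2, with covariate vector $X_{\mathcal A}$. All utilities are then estimated with error at most a negative power of $n$, which is $o(\rho)$, with probability tending to one. Every bound above is uniform over A1–A3. This proves part (i). □

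### Proof of Corollary 2.3

Use the screening construction with $T=\{1/2\}$ and a sufficiently small $c$. Then $w(y\mid z)$ equals $2h(z)$ below $1/2$ and $2\{1-h(z)\}$ above it, for a function $h$. By (4), the conditional distribution function of $Y$ on $(0,1)$ is
$$y+(1-\eta)\{2h(Z)-1\}\min(y,1-y)+\eta f_D(\theta)\,\psi\,y(1-y). \tag{10}$$
Thus $u_{j,\tau}=4\min(\tau,1-\tau)^2u_{j,1/2}$ for $j\le a$. Together with (5), this shows that all $a+4$ active covariates have utility at least $c_1/\log n$ at every level of the fixed grid, with prior probability tending to one. This exceeds $c'n^{-\alpha}$ for large $n$.

The function (10) is continuous and strictly increasing in $y$. At each $y\in(0,1)$, it is also strictly increasing in $h(Z)$ and in $f_D(\theta)\psi$. Every conditional quantile therefore depends on every active covariate, for the following reasons.

- On $\{\psi=0\}$, the quantile is a strictly monotone function of $h(Z)$. This function depends on each of $X_1,\dots,X_a$, because their utilities are positive.
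- Either of $X_{a+1},X_{a+2}$ can change $\psi$ from zero to a nonzero value.
- On a light cell with $\psi=1$, either of $X_k,X_{k'}$ can change $D$. This changes $f_D$, since $\Delta(\pm1)\ne0$.

Hence $\mathcal A_\tau=\mathcal A$ for all $\tau$, and $R_j=1$ on $\mathcal A$. This proves (C1). Condition (C2) holds because $Y$ is uniform, and (C3) holds by construction. The response and the propensity involve only $a+4=O(\log n)$ covariates. The screening lower bound concerns $X_k$, whose utility is bounded away from zero by (5). □
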